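\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pdata}{p_{\mathrm{data}}}

\begin{document}

\title{Soft-IntroVAE Revisited:\\ Simplifying and Completing the Equilibrium Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft-IntroVAE trains the encoder and decoder of a variational autoencoder against each other. Its main guarantee, due to Daniel and Tamar, is that an entropy-regularized fit to the data, paired with its exact posterior, is a Nash equilibrium. The existing proofs first solve for the encoder's best response. The original calculation fails outside the support of the data, and a later correction strengthens the hypothesis of the theorem. We give a short proof that computes no best response and uses no derivatives. It rests on Jensen's inequality, the bound $1-e^{-t}\le t$, and the observation that an optimal decoder never generates outside the data support. The proof needs only the original hypothesis and covers every exponent $\alpha>0$.
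\end{abstract}

\section{Introduction}

In a variational autoencoder (VAE,~\cite{kingma}), two networks cooperate to maximize the evidence lower bound (ELBO). In a generative adversarial network (GAN,~\cite{goodfellow}), two networks compete. Introspective VAEs~\cite{huang} combine these principles by asking the encoder to serve as a discriminator too. It is then no longer clear that the encoder has any reason to perform correct inference.

Daniel and Tamar~\cite{daniel} addressed this for their model, Soft-IntroVAE (S-IntroVAE). Their main theorem concerns a decoder that minimizes the KL divergence from the data plus an entropy penalty. If this decoder does not overweight any data point too heavily, then it forms a Nash equilibrium with its exact posterior.

Their proof finds the optimal encoder for a general decoder and substitutes it into the decoder's objective. This is more than the theorem requires, since an equilibrium can be checked by bounding the gain from a deviation at one pair of strategies. The extra generality also causes an error: a general decoder can produce points of zero data probability, and there the exact posterior is not the encoder's best response~\cite{athanasiadis}.

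We check the equilibrium directly. Our contributions are: (1) a self-contained proof of the theorem in three short steps (Appendix~\ref{app:main}); (2) as one of these steps, a proof that the hypothesis added in~\cite{athanasiadis} holds automatically; and (3) separately, an explicit range of entropy weights for which the theorem applies.

\section{Related Work}

Non-parametric analyses of adversarial models usually begin by optimizing the discriminator at each point. This method was used for GANs~\cite{goodfellow}, for IntroVAE~\cite{huang}, and for S-IntroVAE~\cite{daniel}. The closest work to ours, besides~\cite{daniel}, is that of Athanasiadis, Lindsten and Felsberg~\cite{athanasiadis}, who extend the S-IntroVAE analysis to learned priors. They identified the error outside the data support and avoided it by imposing the hypothesis of~\cite{daniel} at every point, including those of zero data probability. Their argument also passes through the optimal encoder. We know of no other proof of the theorem. Table~\ref{tab:compare} compares these two with ours.

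From~\cite{daniel} we keep the idea of treating the encoder's objective one point at a time, and our decoder step is a condensed form of theirs. We also use the textbook fact that merging two outcomes cannot raise entropy~\cite{cover}. Likelihood with an entropy penalty was studied by Brand~\cite{brand}, and the stationarity equation in Appendix~\ref{app:gamma} is essentially the one behind his estimator.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
Proof & (a) Hypothesis imposed & (b) Encoder step & (c) Points with $\pdata=0$\\
\hline
\cite{daniel} & on the data support & solve for best response & treated incorrectly\\
\cite{athanasiadis} & everywhere & solve for best response & assumed not to be generated\\
Ours & on the data support & $1-e^{-t}\le t$ & proved not to be generated\\
\hline
\end{tabular}
\caption{Proofs of the S-IntroVAE equilibrium theorem.}
\label{tab:compare}
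\end{table}

\section{Background}

We work in the discrete non-parametric setting of~\cite{daniel}. The data distribution $\pdata$ lives on a finite or countable set, and the prior $p(z)$ is a fixed mass function or density. An encoder $q=q(z|x)$ and a decoder $d=p_d(x|z)$ are arbitrary conditional distributions. We write $p_d(x)=\E_{p(z)}[p_d(x|z)]$ for the generated distribution and $H$ for Shannon entropy. Throughout, $\log 0=-\infty$, $e^{-\infty}=0$ and $0\cdot\infty=0$.

\paragraph{Evidence lower bound (ELBO)}
The ELBO is $W(x;q,d)=\E_{q(z|x)}[\log p_d(x|z)]-KL(q(z|x)\,\|\,p(z))$. Jensen's inequality gives
\begin{equation}\label{eq:elbo}
W(x;q,d)=\E_{q(z|x)}\left[\log\frac{p(z)\,p_d(x|z)}{q(z|x)}\right]\le\log p_d(x).
\end{equation}
Equality holds when $q$ is the posterior $p_d(z|x)$, because the ratio is then the constant $p_d(x)$. If $p_d(x)=0$, both sides are $-\infty$ for every $q$, and the posterior may be defined arbitrarily.

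\paragraph{Soft-IntroVAE (S-IntroVAE)}
Fix $\alpha>0$ and $\gamma\ge0$. The encoder maximizes $L_E$ and the decoder maximizes $L_D$, where
\begin{equation}\label{eq:game}
\begin{split}
L_E(q,d)&=\E_{\pdata}[W(x;q,d)]-\tfrac1\alpha\,\E_{p_d}\big[e^{\alpha W(x;q,d)}\big],\\
L_D(q,d)&=\E_{\pdata}[W(x;q,d)]+\gamma\,\E_{p_d}[W(x;q,d)].
\end{split}
\end{equation}
Since $W\le0$, both objectives are well defined in $[-\infty,0]$. A pair of strategies is a \emph{Nash equilibrium} if neither player can increase its objective by changing only its own strategy.

\section{The Soft-IntroVAE Equilibrium}

The decoder always prefers a tight ELBO. The encoder could profit from a loose one, because lowering $W$ reduces its penalty on generated samples. However, lowering $W$ at $x$ by $\Delta$ from its tight value costs $\pdata(x)\Delta$ on real samples and saves at most $p_d(x)^{\alpha+1}\Delta$ on generated ones. The assumption below compares these two rates.

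\subsection{Analysis}

Let $d^*$ be any decoder with
\begin{equation}\label{eq:dstar}
d^*\in\argmin_d\big\{KL(\pdata\,\|\,p_d)+\gamma H(p_d)\big\}.
\end{equation}
We use the hypothesis of~\cite{daniel} in its original form.

\begin{assumption}\label{ass}
$p_{d^*}(x)^{\alpha+1}\le\pdata(x)$ whenever $\pdata(x)>0$.
\end{assumption}

In~\cite{daniel}, the envelope theorem and Pinsker's inequality are used to argue that some $\gamma>0$ meets this condition. The next result, which the theorem does not depend on, gives an explicit range.

\begin{proposition}\label{prop}
Suppose that $H(\pdata)<\infty$. Then Assumption~\ref{ass} holds whenever
\[
\gamma H(\pdata)\le 1-\max_x\pdata(x)^{\alpha/(\alpha+1)},
\]
and in particular for all sufficiently small $\gamma>0$.
\end{proposition}

The following is the main theorem of~\cite{daniel}, where it is stated for $\alpha=1$ in the text (Theorem~3) and for $\alpha\ge1$ in the appendix.

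\begin{theorem}\label{thm}
Let $\alpha>0$ and $\gamma\ge0$, let $d^*$ satisfy \eqref{eq:dstar} and Assumption~\ref{ass}, and let $q^*=p_{d^*}(z|x)$. Then $(q^*,d^*)$ is a Nash equilibrium of the game \eqref{eq:game}.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It differs from the earlier argument in three places.

For the encoder, \cite{daniel} rewrites the objective using the divergence from the posterior, differentiates a scalar function, locates its maximum, and splits into cases according to whether that maximum is feasible. We replace this whole lemma by $1-e^{-t}\le t$.

For the decoder, \cite{daniel} substitutes the best response, expands the objective into five terms, and then passes from the best response back to the fixed encoder $q^*$. We apply \eqref{eq:elbo} once. This shows that $(q^*,d^*)$ even maximizes $L_D$ over all pairs of strategies.

Finally, points outside the data support cannot be ignored. Suppose that $\pdata$ is concentrated on $0$, the latent variable is a fair coin, and the decoder outputs an independent fair coin in $\{0,1\}$. The inequality in Assumption~\ref{ass} holds for this decoder, yet the encoder gains by reporting a wrong posterior at $x=1$. This is the problem raised in~\cite{athanasiadis}. It cannot occur at $d^*$, because replacing such an output by a data point improves the likelihood without raising the entropy. Hence the stronger assumption of~\cite{athanasiadis} is equivalent to Assumption~\ref{ass} in this setting.

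\section{Conclusion}

The S-IntroVAE equilibrium theorem holds under its original hypothesis, and it can be proved without finding a best response. The optimal decoder stays on the data support, and after that each player needs a single chain of inequalities. Like the original result, ours concerns the non-parametric game and makes no claim about the convergence of training.

\appendix
\section{Appendix: Theoretical Results}

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

We may assume that $H(\pdata)<\infty$. Otherwise, \eqref{eq:elbo} and Gibbs' inequality $\E_{\pdata}[\log p_d]\le-H(\pdata)$ make both objectives identically $-\infty$, and there is nothing to prove. Put $r=p_{d^*}$ and
\[
J(d)=\E_{\pdata}[\log p_d(x)]+\gamma\,\E_{p_d}[\log p_d(x)].
\]
The objective in \eqref{eq:dstar} equals $-J(d)-H(\pdata)$, so $d^*$ maximizes $J$. The maximum is finite, since a decoder may ignore $z$ and sample from $\pdata$.

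\paragraph{Step 1: the decoder cannot gain.}
By \eqref{eq:elbo} and its equality case, all $q$ and $d$ satisfy
\[
L_D(q,d)\le J(d)\le J(d^*)=L_D(q^*,d^*).
\]

\paragraph{Step 2: $r$ and $\pdata$ have the same support.}
Since $J(d^*)$ is finite, $r>0$ wherever $\pdata>0$. Suppose that $r(x_0)>0=\pdata(x_0)$. Choose $x_1$ with $\pdata(x_1)>0$, and modify $d^*$ to output $x_1$ whenever it would output $x_0$. The first term of $J$ strictly increases. The second does not decrease, because $a\log a+b\log b\le(a+b)\log(a+b)$ for $a=r(x_0)$ and $b=r(x_1)$. This contradicts the maximality of $J(d^*)$.

\paragraph{Step 3: the encoder cannot gain.}
Only points $x$ in the common support contribute to $L_E(\cdot,d^*)$. At such a point, replacing $q^*$ by any $q$ changes $W$ from $\log r(x)$ to $\log r(x)-\Delta$, where $\Delta=\Delta(x)\in[0,\infty]$ by \eqref{eq:elbo}. The first term of $L_E$ loses $\pdata(x)\Delta$, while the second gains
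\[
r(x)^{\alpha+1}\,\frac{1-e^{-\alpha\Delta}}{\alpha}\;\le\;r(x)^{\alpha+1}\Delta\;\le\;\pdata(x)\Delta,
\]
by $1-e^{-t}\le t$ and Assumption~\ref{ass}. Summing over $x$ gives $L_E(q,d^*)\le L_E(q^*,d^*)$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:gamma}

Again put $r=p_{d^*}$. Every distribution is generated by some decoder that ignores $z$, so $r$ minimizes $F(\rho)=KL(\pdata\,\|\,\rho)+\gamma H(\rho)$ over all distributions $\rho$. In particular,
\[
\gamma H(r)\le F(r)\le F(\pdata)=\gamma H(\pdata)<\infty.
\]
Fix $x$ with $\pdata(x)>0$, and let $\delta_x$ be the point mass at $x$. Then $r(x)>0$, so $r_t=(1-t)r+t\delta_x$ is a distribution for small $t$ of either sign. All masses other than that of $x$ are scaled by the same factor $1-t$, so $F(r_t)$ is a finite sum of smooth functions of $t$. Minimality gives
\[
0=\frac{d}{dt}F(r_t)\Big|_{t=0}=1-\frac{\pdata(x)}{r(x)}-\gamma\log r(x)-\gamma H(r).
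\]
Since $\log r(x)\le0$, it follows that
\[
\frac{\pdata(x)}{r(x)}\ge1-\gamma H(\pdata)\ge\pdata(x)^{\alpha/(\alpha+1)},
\]
which rearranges to Assumption~\ref{ass}. If $\pdata$ is a point mass, the condition on $\gamma$ reads $0\le0$. Otherwise its right side is positive. In both cases it holds for all small $\gamma>0$. \qed

\subsection{Continuous Data}

The analysis in~\cite{daniel} is carried out for discrete data, with a remark that it extends to the continuous case. We record what happens for densities on $\mathbb{R}^n$, with $H$ the differential entropy.

If $\gamma=0$, then $p_{d^*}=\pdata$ almost everywhere and Step~2 is unnecessary. Steps~1 and~3 apply with integrals in place of sums, provided that the objectives at $(q^*,d^*)$ are finite.

If $\gamma>0$, then \eqref{eq:dstar} has no minimizer of finite value, so there is no such $d^*$ to which the theorem could apply. Indeed, let $r$ be a density with $KL(\pdata\,\|\,r)$ and $H(r)$ finite. Let $u$ be uniform on a set of volume $\varepsilon$, and put $\rho=(r+u)/2$. From $\rho\ge r/2$ and $\rho\ge u/2$ we obtain
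\[
KL(\pdata\,\|\,\rho)\le KL(\pdata\,\|\,r)+\log2,\qquad
H(\rho)\le\tfrac12H(r)+\tfrac12\log\varepsilon+\log2.
\]
Thus the objective at $\rho$ tends to $-\infty$ as $\varepsilon\to0$, and $r$ is not a minimizer.

\end{document}
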